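# ON THE SHARP CONDITIONS FOR THE CONVERGENCE OF RESIDUALLY ORDERED RELAXATION METHODS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

In a residually ordered relaxation method, the block relaxed at step $k$ must carry at least a fraction $\mu_k$ of the largest block residual. M. Křížek [5] studied such methods for convex extremum problems. He allowed matrix relaxation factors, whose quality is measured by a number $\beta_k$. For a linear system and a scalar factor $\omega_k$ one has $\beta_k=\omega_k(2-\omega_k)$.

For the Euclidean norm, his Theorem 4.1 states that $\sum\beta_k\mu_k=\infty$ implies convergence. The argument given there yields this only with $\mu_k^2$ in place of $\mu_k$, and the same square occurs in the later estimates [3], [8].

We determine the true dependence on both parameters in a fixed dimension $n\ge2$, for functions with a bounded and uniformly positive definite Hessian. Put $p=1$ for damped processes, such as scalar underrelaxation of a linear system, and $p=2$ in general.

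For constant parameters with $\beta\le1/4$, the worst convergence factor $\eta$ satisfies

$$1-\eta\;\asymp\;\beta\mu^p+\frac{\beta^n}{\log^{n-1}(2+\beta^{n-1}/\mu^p)}$$

(Theorem 5.1). For small $\beta$ and $\mu$, ordinary overrelaxation of a tridiagonal system attains the order with $p=2$ (Theorem 5.2). For nonincreasing parameter sequences we find a necessary and sufficient condition for the convergence of all processes (Theorem 6.1).

Finally, we fix a positive definite matrix and consider point relaxation with arbitrary parameters. The condition printed in [5] is then sufficient if and only if the reflections associated with the matrix generate a finite group (Theorem 7.1). It is therefore sufficient for the three-point Laplacian and insufficient for the five-point Laplacian.

For arbitrary dictionaries in Hilbert space and $\omega_k=1$, convergence criteria are due to Livshits and Temlyakov [6], Temlyakov [9] and Novikov [7]. For monotone $\mu_k$ they read $\sum\mu_k/k=\infty$. The work closest to ours is that of Güntürk and Thao [4]. They bound all moments of the displacements of relaxed linear projections with $\omega_k$ bounded away from $0$ and $2$, and deduce a root-exponential decay of the rearranged displacements. Lemmas 3.3 and 3.4 adapt their method. We add the nonlinear case, the sharp dependence on $\beta$, the matching examples and the classification of matrices.

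## 2. NOTATIONS AND DEFINITIONS

Let $n\ge2$, $d=n-1$ and $Z=\{1,\dots,n\}$. Let $f:\mathbf E^n\to\mathbf E$ be twice continuously differentiable, with gradient $\mathbf r$ and Hessian $H$, and let
$$\lambda I\le H(\mathbf x)\le\kappa\lambda I,\qquad\lambda>0 .$$
The minimizer of $f$ is $\hat{\mathbf x}$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf u[g]$ for the subvector of $\mathbf u$ with indices in $g\subset Z$.

A step of the method of [5] changes only the coordinates in a block $g_k$:
$$\mathbf x_{k+1}[g_k]=\mathbf x_k[g_k]-H_k^{-1}Q_k\,\mathbf r_k[g_k].$$
Here $\mathbf r_k=\mathbf r(\mathbf x_k)$, the matrix $H_k$ is the principal submatrix of $H(\mathbf x_k)$ on $g_k$, and $Q_k$ is the relaxation factor. Put $\rho_k=\|\mathbf r_k[g_k]\|$, and let $|\cdot|$ denote the $H_k^{-1}$-norm of vectors and matrices.

We always assume the conditions of monotonicity of [5]:
$$0\le\varkappa_k\le1,\qquad |I-Q_k|^2\le1-\varkappa_k,\qquad\alpha_k|Q_k|^2\le\varkappa_k .$$
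We put $\beta_k=\varkappa_k-\alpha_k^0|Q_k|^2\in[0,1]$. The numbers $\alpha_k\ge\alpha_k^0\ge0$ of [5, Section 3] measure the local variation of the Hessian. They vanish for quadratic $f$, and in that case we take $\beta_k=1-|I-Q_k|^2$. The only consequence of these conditions that we need is [5, Lemma 3.3]:

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge\tfrac12\beta_k|\mathbf r_k[g_k]|^2\ge\frac{\beta_k\rho_k^2}{2\kappa\lambda}.\tag{2.1}$$

In particular, a process converges to $\hat{\mathbf x}$ if and only if $\inf\|\mathbf r_k\|=0$. Convergence will always mean convergence to $\hat{\mathbf x}$.

A process is *residually ordered* with parameters $\mu_k\in[0,1]$ if

$$\rho_k\ge\mu_k\|\mathbf r_k\|_\infty .\tag{2.2}$$

This is the rule of [5] for the Euclidean norm. There $g_k$ is the first member of a covering $\pi_k$ whose residual is at least $\mu_k$ times the largest, which implies (2.2). Conversely, a block satisfying (2.2) is selected from the covering $(g_k,\{1\},\dots,\{n\})$. For other norms, with the limit quotients $\delta_k$ of [5], inequality (2.2) holds with $\mu_k\delta_k^{1/2}$ in place of $\mu_k$.

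Let $\mathcal R_2$ be the class of all residually ordered processes. Fix $K\ge1$, and let $\mathcal R_1$ be the subclass of *damped* processes, defined by $|Q_k|\le K\beta_k$. They satisfy

$$\|\mathbf x_{k+1}-\mathbf x_k\|\le K\beta_k\rho_k/\lambda .\tag{2.3}$$

For quadratic $f$, scalar factors $0\le\omega_k\le2-1/K$ are damped.

For $p\in\{1,2\}$ and $\beta,\mu\in(0,1]$ define

$$\tau=\mu^{p/d},\qquad L=1+\log^+(\beta/\tau),\qquad\gamma_p(\beta,\mu)=\max\{\mu^p,(\beta/L)^d\}.\tag{2.4}$$

The function $\gamma_p$ is at most $1$ and is nondecreasing in each argument. Moreover, $\gamma_p(\theta\beta,\mu)\ge\theta^d\gamma_p(\beta,\mu)$ for $0<\theta\le1$.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n,\kappa,K$. We do not optimize this dependence. Multiplying $f$ by a constant does not change a process, so we take $\lambda=1$ when proving convergence.

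## 3. LEMMAS ON THE DISSIPATION

The first lemma bounds the length of a damped path, however small the $\beta_k$ are. Section 7 needs it for general subspaces. We write $P_S$ for the orthogonal projection onto $S$.

**Lemma 3.1.** *Let $\mathcal V$ be a finite family of nonzero subspaces with sum $T$. Let $\mathbf y_{k+1}-\mathbf y_k\in V_k\in\mathcal V$, and put $\sigma_k=\|P_{V_k}\mathbf r(\mathbf y_k)\|$. Suppose that, for some $\beta_k\ge0$,*
$$f(\mathbf y_k)-f(\mathbf y_{k+1})\ge\frac{\beta_k\sigma_k^2}{2\kappa},\qquad\|\mathbf y_{k+1}-\mathbf y_k\|\le K\beta_k\sigma_k .$$
*Then $\sum\beta_k\sigma_k\le C(\mathcal V,\kappa,K)\,\|P_T\mathbf r(\mathbf y_0)\|$.*

Proof. For a subspace $S$ put $\psi_S(\mathbf x)=(f(\mathbf x)-\min_{\mathbf x+S}f)^{1/2}$. The bounds on $H$ give

$$(2\kappa)^{-1/2}\|P_S\mathbf r\|\le\psi_S\le2^{-1/2}\|P_S\mathbf r\|.\tag{3.1}$$

Let $\mathbf z$ minimize $f$ on $\mathbf x+S$. Then $\mathbf r(\mathbf z)\perp S$ and $\|\mathbf x-\mathbf z\|\le\sqrt2\,\psi_S(\mathbf x)$. By convexity, $\min_{\mathbf x+\mathbf h+S}f\ge f(\mathbf z)+(\mathbf r(\mathbf z)\mid\mathbf h)$. Hence
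$$\psi_S(\mathbf x+\mathbf h)^2\le\psi_S(\mathbf x)^2+(\mathbf r(\mathbf x)-\mathbf r(\mathbf z)\mid\mathbf h)+\tfrac\kappa2\|\mathbf h\|^2\le(\psi_S(\mathbf x)+\kappa\|\mathbf h\|)^2 .$$
Thus $\psi_S$ has Lipschitz constant at most $\kappa$.

Let $\mathcal L$ be the finite set of sums of members of $\mathcal V$, including $\{0\}$. The expression $\|P_S\cdot\|+\|P_V\cdot\|$ is a norm on $S+V$. By (3.1) there is therefore $\chi\ge1$ such that $\psi_{S+V}\le\chi(\psi_S+\psi_V)$ for all $S,V\in\mathcal L$. With $m=\dim T$, put
$$\Psi_j=\min\{(2\chi)^{-\dim S}\psi_S:\ S\in\mathcal L,\ \dim S\ge j\},\qquad0\le j\le m .$$

Consider a step from $\mathbf y$ in the subspace $V$, with parameters $\beta,\sigma$. If $\sigma=0$, nothing moves, so let $\sigma>0$. Choose $S_j$ attaining $\Psi_j(\mathbf y)$, with $S_0=\{0\}$ and $S_m=T$. Let $j\ge1$ be the least index such that $V\subset S_i$ for all $i\ge j$.

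The subspace $S=S_{j-1}$ does not contain $V$, so $\dim(S+V)\ge\dim S+1\ge j$. Its minimality gives, at the point $\mathbf y$,
$$2\chi\psi_S\le\psi_{S+V}\le\chi(\psi_S+\psi_V).$$
Hence $\psi_S\le\psi_V$ and $\psi_{S+V}\le2\chi\psi_V$. It follows that $\Psi_j\le\psi_V$ and $\psi_{S_j}\le(2\chi)^m\sigma$.

For $i\ge j$ the step stays in $\mathbf y+S_i$, so $\psi_{S_i}^2$ decreases by at least $\beta\sigma^2/(2\kappa)$. Consequently $\Psi_i$ does not increase for $i>j$, and $\Psi_j$ decreases by at least $c_1\beta\sigma$, where $c_1=(2\chi)^{-2m}/(4\kappa)$. For $i<j$, the function $\Psi_i$ increases by at most $\kappa K\beta\sigma$.

With $M=1+2\kappa K/c_1$, the nonnegative function $\sum_{i=1}^mM^i\Psi_i$ therefore decreases by at least $c_1\beta\sigma/2$. Its initial value is at most a constant times $\psi_T(\mathbf y_0)$. ∎

Now consider a process of class $\mathcal R_p$. For an interval $J$ of integers put
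$$D_k=\beta_k\rho_k^p,\qquad D(J)=\sum_{k\in J}D_k,\qquad T(J)=\bigcup_{k\in J}g_k .$$

**Lemma 3.2.** *If $l$ is the first element of $J$, then*

(a) $D(J)\le C\,\|\mathbf r_l[T(J)]\|^p$,

(b) $\sup_{k\in J}\rho_k\ge c\,\|\mathbf r_l[T(J)]\|$.

Proof. For $p=2$, assertion (a) follows from (2.1) and (3.1). For $p=1$ it follows from (2.1), (2.3) and Lemma 3.1 applied to coordinate subspaces.

For (b), let $T_k$ be the union of $g_l,\dots,g_{k-1}$. The vector $\mathbf h=\mathbf x_k-\mathbf x_l$ is supported in $T_k$, and
$$0\ge f(\mathbf x_k)-f(\mathbf x_l)\ge(\mathbf r_l\mid\mathbf h)+\tfrac12\|\mathbf h\|^2 .$$
Hence $\|\mathbf h\|\le2\|\mathbf r_l[T_k]\|$, and so
$$\|\mathbf r_l[T_{k+1}]\|\le(1+2\kappa)\|\mathbf r_l[T_k]\|+\rho_k .$$
It suffices to apply this at the steps where $T_k$ grows, of which there are at most $n$. ∎

Remark 3.1. By (a) and (2.2), the condition $\sum\beta_k\mu_k^p=\infty$ implies convergence in $\mathcal R_p$, with no monotonicity of the parameters. In particular, the condition printed in [5] is sufficient for damped processes.

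**Lemma 3.3.** *There is a constant $C_1$ with the following property. If $J$ is finite, $\beta_k\ge\beta>0$ on $J$, and $T(J)$ has at most $m$ elements, then*
$$\sum_{k\in J}D_k^s\le(C_1\beta^{s-1}/s)^m\,D(J)^s\qquad\text{for }0<s\le1 .$$

Proof. We use induction on $m$, the case $m=0$ being trivial. Cut $J$ into consecutive intervals $J_1,\dots,J_R$, each ending as soon as its blocks cover $T(J)$. The last interval may end earlier.

Put $E_i=\sum_{l\ge i}D(J_l)$. Lemma 3.2 gives $D(J_i)\ge c_2\beta E_i$ for $i<R$, with a constant $c_2\le1$. For $i=R$ this inequality is trivial. If $D(J_i)>0$, concavity yields
$$E_i^s-E_{i+1}^s\ge sE_i^{s-1}D(J_i)\ge c_2s\beta^{1-s}D(J_i)^s .$$
Set $C_1=2/c_2$ and $B=C_1\beta^{s-1}/s\ge1$. Summing over $i$, we obtain $\sum_iD(J_i)^s\le\frac12BD(J)^s$.

Without its last element, $J_i$ involves at most $m-1$ coordinates. By induction,
$$\sum_{k\in J_i}D_k^s\le(B^{m-1}+1)D(J_i)^s\le2B^{m-1}D(J_i)^s .$$
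The two estimates prove the lemma. ∎

**Lemma 3.4.** *There is a constant $C_0\ge1$ with the following property. Let $\beta_k\ge\beta>0$, $\mu_k\ge\mu>0$ and $\|\mathbf r_k\|\ge\varrho$ on an interval $J$ of length $N\ge C_0/\gamma_p(\beta,\mu)$. Then $D(J)\ge c\beta\varrho^p$.*

Proof. If $T(J)=Z$, use Lemma 3.2 (b). Otherwise suppose that $D(J)<\beta\varrho^p$. By (2.2) we have $D_k\ge\beta\mu^p\varrho^p/n$ on $J$. Lemma 3.3 with $m=d$ then gives
$$N\le n\Big(\frac{C_1}{s\beta}\Big)^d\Big(\frac\beta\tau\Big)^{sd}.$$
The choice $s=1$ gives $N\le nC_1^d/\mu^p$, and the choice $s=1/L$ gives $N\le n(eC_1)^d(L/\beta)^d$. Thus $N\le n(eC_1)^d/\gamma_p(\beta,\mu)$, which is impossible if $C_0>n(eC_1)^d$. ∎

## 4. LEMMA ON THE SLOW PROCESSES

We use one model problem for each class. In both, we follow the nonnegative vector $\mathbf u$ with components $u_i=|r_i|^p$. For $0<\omega\le1/2$ we define two kinds of steps, a *transfer* from $i$ to $l\ne i$ and a *discharge* of $i$.

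*The model for $p=1$.* Let $f(\mathbf x)=\frac12(\mathbf x\mid A\mathbf x)$, where $A$ has unit diagonal and all other entries equal to $-a$, with $0<a\le1/(2n)$. The condition number of $A$ tends to $1$ as $a\to0$. Start with a nonnegative residual. Both kinds of steps relax the coordinate $i$ with the factor $\omega$. This multiplies $u_i$ by $1-\omega$ and adds $a\omega u_i$ to every other component. The step is damped with $K=1$.

*The model for $p=2$.* Let $f(\mathbf x)=\frac12\|\mathbf x\|^2$ and put $a=1/2$. A discharge multiplies $x_i$ by $(1-\omega)^{1/2}$. A transfer uses the block $\{i,l\}$ and replaces $(u_i,u_l)$ by
$$\big((1-\omega)u_i,\ (1-\tfrac\omega2)u_l+\tfrac\omega2u_i\big).$$
The sum $u_i+u_l$ is multiplied by $1-\omega/2$. The transfer is therefore realized by $I-Q=(1-\omega/2)^{1/2}O$ with a suitable rotation $O$.

In both models a step has the following properties, where $+$ marks the new values.

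- Its parameter $\beta_k$ is at least $\omega/2$, and it satisfies (2.2) whenever $u_i\ge\mu_k^p\max\mathbf u$.
- We have $u_i^+=(1-\omega)u_i$, and in a transfer $u_l^+\ge(1-\omega)u_l+a\omega u_i$.
- No other component decreases, and the sum of all components does not increase.

Put $c_3=ae^{-8}/n$ and $\tau_k=\mu_k^{p/d}$.

**Lemma 4.1.** *Let $\omega_k\in(0,1/2]$ and $\mu_k\in(0,1]$ be nonincreasing, and put $\Omega_k=\max\{\omega_k,e\tau_k/c_3\}$. Suppose that $\Omega_{k_0}\le1$ and $\mathbf u(k_0)\ne0$. Then the model process can be continued in $\mathcal R_p$ with $\beta_k\ge\omega_k/2$ so that, for some finite or infinite sequence $k_0<k_1<\dots$, the following holds.*

(a) *For all $k\ge k_0$,*
$$\max\mathbf u(k)\ge\max\mathbf u(k_0)\,\exp\Big(-4\sum_{k_j\le k}\Omega_{k_j}\Big).$$

(b) *Let $k'<k''$ be consecutive members of the sequence, and put $\Omega=\Omega_{k'}$ and $\ell=\log(c_3\Omega/\tau_{k''})$. Then $\ell\ge1$ and*
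$$\sum_{k'\le k<k''}\omega_k\ge\Omega\Big(\frac\ell{8\Omega}\Big)^d .$$

Proof. We describe a *cycle* beginning at a time $k'$. Put $\Omega=\Omega_{k'}$ and renumber the coordinates so that $u_n=\max\mathbf u=:U$. From this time on, $\max\mathbf u\le nU$.

A *run of level $i$* consists of consecutive transfers from $i$ to $i-1$, or of discharges if $i=1$. Step $k$ uses the factor $\omega_k$. The run is complete when the sum of its factors reaches $\Omega$, so this sum stays below $2\Omega$.

Let $\phi$ be $e^{-4\Omega}$ times the value of $u_i$ at the start of the run. Since $1-\omega\ge e^{-2\omega}$, we have $u_i\ge\phi$ throughout the run and at its end. For $i\ge2$, a complete run leaves $u_{i-1}\ge a\Omega\phi$.

Let $\mathcal T_1(j)$ be one run of level $1$. For $i\ge2$, let $\mathcal T_i(j)$ be a run of level $i$ followed by $j$ copies of $\mathcal T_{i-1}(j)$. The cycle consists of one run of level $n$ followed by $\mathcal T_d(1),\mathcal T_d(2),\dots$.

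Within $\mathcal T_d(j)$, a run of level $i$ is at most the $j$-th of its level since the last run of level $i+1$. Runs of lower levels do not decrease $u_i$. By downward induction on $i$, every step of level $i$ in $\mathcal T_d(j)$ therefore has
$$u_i\ge e^{-4\Omega}U\,(a\Omega e^{-4\Omega j})^{n-i}\ge e^{-4}U\,(a\Omega e^{-4\Omega j})^d .$$
The initial run satisfies the same bound with $j=1$.

Let $N$ be the number of runs of the cycle completed before step $k$. As $\mathcal T_d(l)$ contains at least $l^{d-1}$ runs, we have $N\ge(j-1)^d/d$, whence $j\le1+2N^{1/d}$. Step $k$ thus satisfies (2.2) provided that

$$\tau_k\le c_3\Omega\exp(-8\Omega N^{1/d}).\tag{4.1}$$

Since $\tau_k\le c_3\Omega/e$ for $k\ge k'$, this holds at $k=k'$.

At the first time $k''$ at which (4.1) fails, we abandon the cycle and begin a new one. Then $\ell\ge1$ and $N>(\ell/8\Omega)^d$, which proves (b). Throughout a cycle and at its end we have $u_n\ge e^{-4\Omega}U$, which proves (a). ∎

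## 5. RELAXATION METHOD WITH CONSTANT PARAMETERS

Fix $\kappa>1$. Let $\eta_p(\beta,\mu)$ be the supremum of $\limsup\|\mathbf x_k-\hat{\mathbf x}\|^{1/k}$ over all functions $f$ of Section 2 and all processes of class $\mathcal R_p$ with $\beta_k\ge\beta$ and $\mu_k=\mu$.

**Theorem 5.1.** *For $p\in\{1,2\}$, $0<\beta\le1/4$ and $0<\mu\le1$,*
$$c\,\beta\gamma_p(\beta,\mu)\le1-\eta_p(\beta,\mu)\le C\,\beta\gamma_p(\beta,\mu).$$

Proof. Put $N=\lceil C_0/\gamma_p\rceil$ and $E(l)=\sum_{k\ge l}D_k$. Let $\varrho$ be the least value of $\|\mathbf r_k\|$ for $l\le k<l+N$. Lemma 3.2 (a) gives $E(l+N)\le C\varrho^p$, and Lemma 3.4 gives $E(l)-E(l+N)\ge c\beta\varrho^p$. Hence, with a new constant $c$,
$$E(l+N)\le(1+c\beta)^{-1}E(l).$$
For $k\ge l+N$ we also have $\|\mathbf x_k-\hat{\mathbf x}\|^2\le2(f(\mathbf x_k)-f(\hat{\mathbf x}))\le\varrho^2$, while $\varrho^p\le CE(l)/\beta$. Therefore $\eta_p\le(1+c\beta)^{-1/(pN)}$, which proves the first inequality.

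For the second inequality, use the model problem with $\omega_k=\omega=2\beta$. Suppose first that $e\tau/c_3>1$, so that $\gamma_p\ge c$. Always discharging the largest component gives $\eta_p\ge1-\omega$, which suffices.

Otherwise apply Lemma 4.1, in which $\Omega$ and $\ell$ are now constant. By (b), every cycle lasts at least $(\Omega/\omega)(\ell/8\Omega)^d$ steps. By (a),
$$1-\eta_p\le4\omega\,(8\Omega/\ell)^d .$$
If $\Omega=e\tau/c_3$, the right-hand side is at most $C\beta\mu^p$. If $\Omega=2\beta$, then $L\le1+\ell+\log(1/c_3)\le C\ell$, and the right-hand side is at most $C\beta(\beta/L)^d$. ∎

For small parameters, the lower bound on $\eta_2$ needs neither matrix factors nor changing coverings.

**Theorem 5.2.** *Let $A$ be tridiagonal, with unit diagonal and off-diagonal entries $-a$, where $0<a\le1/8$. Solve $A\mathbf x=0$ by point relaxation with the factor $\omega=2-\varepsilon$, where $0<\varepsilon\le1/4$, always choosing the least index $i$ with $|r_i|\ge\mu\|\mathbf r\|_\infty$. Suppose that $\mu>0$, that $q=a(16\mu)^{-1/d}\ge e$, and that the last coordinate of $\mathbf x_0$ is not zero. Then*
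$$\liminf\|\mathbf x_k\|^{1/k}\ge1-2\varepsilon\Big(\frac{2\varepsilon+12a^2}{\log q}\Big)^d .$$

Proof. Define
$$s_1=1,\quad s_i=1-a^2/s_{i-1},\qquad z_1=r_1,\quad z_i=r_i+az_{i-1}/s_{i-1}.$$
Then $1-2a^2\le s_i\le1$ and $z_n=s_nx_n$. A step with index $i$ changes only $z_i$ and, if $i\ge2$, also $z_{i-1}$:

$$z_i^+=z_i-\omega s_ir_i,\qquad z_{i-1}^+=z_{i-1}+a\omega r_i .\tag{5.1}$$

The process converges by Remark 3.1. Hence, whenever $z_n\ne0$, the index $n$ is eventually chosen.

Consider such a step, and put $U=|z_n|$. Here $|r_l|<\mu|r_n|$ for $l<n$, and $\mu\le(a/e)^d/16$. It follows that $|r_n|\le2U$ and $\|\mathbf r\|^2\le2r_n^2$. The spectrum of $A$ lies in $[3/4,5/4]$ and $(\mathbf r\mid A^{-1}\mathbf r)$ never increases. Thus $\|\mathbf r\|_\infty\le4U$ from this step on.

Put $h=4\mu U$. Whenever an index $i$ is chosen from now on, $|r_l|<h$ for all $l<i$. Consequently

$$|z_l|\le2h\quad(l<i),\qquad|z_i-r_i|\le3ah .\tag{5.2}$$

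Let $U_i=(a/q)^{n-i}U$, so that $U_1=4h$ and $U_i\ge4h/a$ for $i\ge2$. Call a step with index $i$ *large* if it starts with $|z_i|\ge U_i$. Put $\delta=\varepsilon+6a^2<1/2$. By (5.1) and (5.2), a large step with $i\ge2$ satisfies
$$|z_i^+|\ge(1-\varepsilon-4a^2)|z_i|-6ah\ge e^{-2\delta}|z_i|,$$
$$|z_{i-1}^+|\ge\tfrac74a(|z_i|-3ah)-2h\ge a|z_i|\ge qU_{i-1}.$$
A step with index $1$ satisfies $|z_1^+|\ge e^{-2\varepsilon}|z_1|$.

After a large step with index $i\ge2$, no index $\ge i$ can be chosen until $|z_{i-1}|\le2h<U_{i-1}$. Until then, $z_{i-1}$ is changed only by steps with index $i-1$. So at least $(\log q)/2\delta$ large steps with index $i-1$ intervene, and at least $(\log q)/2\varepsilon$ if $i=2$.

Two consecutive steps with index $n$ are therefore separated by at least
$$N=\frac{\log q}{2\varepsilon}\Big(\frac{\log q}{2\delta}\Big)^{d-1}$$
steps. Each step with index $n$ multiplies $|z_n|$ by at least $e^{-2\delta}$. The lower limit in question is thus at least $e^{-2\delta/N}\ge1-2\delta/N$. ∎

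Remark 5.1. For small $\beta$ and $\mu$, take $\varepsilon=\beta$ and $a=\max\{\beta^{1/2},16e\mu^{1/d}\}$. Then $\beta_k\ge\beta$ and $q\ge e$, and the number $L$ of (2.4) for $p=2$ is at most $9\log q$. Theorem 5.2 gives a convergence factor of at least $1-C\beta\gamma_2(\beta,\mu)$.

The factors $\omega=\beta$ and $\omega=2-\beta$ have the same value of $\omega(2-\omega)$. Nevertheless, for small $\mu$ with $\mu^2\ge\beta^{n-1}$, their worst values of $1-\eta$ have the different orders $\beta\mu$ and $\beta\mu^2$.

## 6. RELAXATION METHOD WITH NONINCREASING PARAMETERS

Let $b_k,\mu_k\in(0,1]$ be nonincreasing sequences. Put $\gamma_k=\gamma_p(b_k,\mu_k)$, where from now on the subscript denotes the step, and
$$\Sigma(M)=\sum_{k:\ k\gamma_k>M}b_k\gamma_k .$$
The sequence $\gamma_k$ is nonincreasing.

**Theorem 6.1.** *For $p\in\{1,2\}$ and nonincreasing $b_k,\mu_k\in(0,1]$, the following assertions are equivalent.*

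(i) *For every function $f$ of Section 2, every process of class $\mathcal R_p$ with the parameters $\mu_k$ and with $\inf\beta_k/b_k>0$ converges.*

(ii) *Either $\sum b_k\mu_k^p=\infty$, or $\Sigma(M)=\infty$ for every $M\ge1$.*

Proof. Suppose that a process with $\beta_k\ge\theta b_k$, $0<\theta\le1$, does not converge. Then $\varrho=\inf\|\mathbf r_k\|>0$, and $\sum b_k\mu_k^p<\infty$ by Remark 3.1.

Put $M_0=4C_0\theta^{-d}$, and let $N$ be a power of $2$ with $N\gamma_N\ge M_0$. The interval $[N/2,N)$ contains at least $N\gamma_N/(2M_0)$ disjoint intervals of length $\lceil C_0/(\theta^d\gamma_N)\rceil$. By Lemma 3.4, each of them contributes at least $c\theta b_N\varrho^p$ to the convergent series $\sum D_k$. Hence the sum of $Nb_N\gamma_N$ over all such $N$ is finite.

If $N\le k<2N$ and $k\gamma_k>2M_0$, then $N\gamma_N>M_0$. The terms $b_k\gamma_k$ with $N\le k<2N$ add up to at most $Nb_N\gamma_N$. Thus $\Sigma(2M_0)<\infty$, and (ii) fails.

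Conversely, let $\sum b_k\mu_k^p<\infty$ and $\Sigma(M)<\infty$ for some $M\ge1$. Choose $\theta\in(0,1/2]$ so small that

$$\big[16\theta\,\big(2+\log(1/c_3\theta)\big)\big]^{-d}>2M .\tag{6.1}$$

Use the model problem with $\omega_k=\theta b_k$ and $\mathbf u(0)\ne0$. If $\sum b_k<\infty$, always discharging the largest component gives a process that does not converge.

If $\sum b_k=\infty$, then $\mu_k\to0$. Discharge the largest component until $\Omega_k\le1$, and then apply Lemma 4.1. By its assertion (a), it suffices to prove that $\sum_j\Omega_{k_j}<\infty$. Consider a cycle $[k',k'')$ with $\Omega_{k''}>\Omega/2$, where $\Omega=\Omega_{k'}$. There are two cases.

*Case 1: $\Omega_{k''}=e\tau_{k''}/c_3$.* Then $\mu_k^p\ge(c_3\Omega/2e)^d$ throughout the cycle. Lemma 4.1 (b) gives
$$\sum_{k'\le k<k''}b_k\mu_k^p\ge(c_3/16e)^d\,\Omega .$$

*Case 2: $\Omega_{k''}=\theta b_{k''}$.* Since $\omega_k\le\Omega$, the length $N=k''-k'$ is at least $(\ell/8\Omega)^d$. Further, $\Omega/2\theta<b_{k''}\le\Omega/\theta$. The number $L$ of (2.4) at the time $k''$ thus satisfies
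$$L\le1+\ell+\log(1/c_3\theta)\le\ell\,\big(2+\log(1/c_3\theta)\big).$$
By (6.1), $N\gamma_{k''}\ge N(b_{k''}/L)^d>2M$. Every $k$ with $k'+N/2\le k\le k''$ therefore satisfies $k\gamma_k>M$. These indices contribute at least $\frac N2b_{k''}\gamma_{k''}\ge\Omega$ to $\Sigma(M)$.

In both cases $\Omega_{k''}\le\Omega$ is bounded by a constant times a portion of a convergent series, and different cycles use disjoint portions. Hence $\Omega_{k_{j+1}}\le\frac12\Omega_{k_j}+\epsilon_j$ for all $j$, where $\sum\epsilon_j<\infty$. It follows that $\sum_j\Omega_{k_j}<\infty$. ∎

Remark 6.1. Let $b_k$ be constant, so that $\gamma_k\asymp(1+\log(1/\mu_k))^{-d}$. If $k\gamma_k$ is bounded, both alternatives in (ii) fail. If it is unbounded, the terms with $N/2\le k\le N$, for $N\gamma_N$ large, show that $\Sigma(M)=\infty$. The criterion thus becomes
$$\liminf k^{-1/(n-1)}\log(1/\mu_k)=0 .$$

Remark 6.2. The terms omitted from $\Sigma(M)$ are at most $Mb_k/k$. If $\sum b_k/k<\infty$, the criterion is therefore simply $\sum b_k\gamma_k=\infty$.

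For example, let $b_k=(k+1)^{-\xi}$ and $\mu_k=(k+1)^{-\zeta}$ with $\xi,\zeta>0$. Convergence is guaranteed exactly when
$$\xi+p\zeta\le1,\qquad\text{or}\qquad\xi<1/n,\qquad\text{or}\qquad n=2\text{ and }\xi=1/2 .$$
For $p=2$, $\xi=2/3$ and $\zeta=1/3$, we obtain in every dimension $n\ge2$ a process with $\sum\beta_k\mu_k=\infty$ that does not converge. It uses matrix factors of order two.

## 7. POINT RELAXATION METHOD FOR A FIXED MATRIX

Let $A=(a_{il})$ be symmetric and positive definite, and let $f(\mathbf x)=\frac12(\mathbf x\mid A\mathbf x)$. A linear term can be removed by translation. A *point process* relaxes one coordinate at each step, with a factor $\omega_k\in[0,2]$, so that $\beta_k=\omega_k(2-\omega_k)$. The parameters need not be monotone in this section.

Put $\langle\mathbf x,\mathbf y\rangle=(\mathbf x\mid A\mathbf y)$, with the norm $\|\cdot\|_A$. Let $\mathbf v_i$ be the $i$-th coordinate vector normalized in this norm, and let $P_i\mathbf x=\langle\mathbf x,\mathbf v_i\rangle\mathbf v_i$. A step with index $i$ applies the map $I-\omega_kP_i$. We denote by $W(A)$ the group generated by the reflections $S_i=I-2P_i$, $i\in Z$.

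**Theorem 7.1.** *Let $t>0$. The condition $\sum\beta_k\mu_k^t=\infty$ implies the convergence of every residually ordered point process for $A$ if and only if one of the following holds:*

(a) $t\ge2$;

(b) *$t\ge1$ and $W(A)$ is finite;*

(c) *$A$ is diagonal.*

Proof. *Sufficiency.* Case (a) follows from Remark 3.1.

In case (c) we may assume $t<2$. A step multiplies one $|r_i|$ by $(1-\beta_k)^{1/2}$ and leaves the other components unchanged. So $\sum_i|r_i|^t$ decreases by at least $\frac t2\beta_k\rho_k^t$. Hence $\sum\beta_k\rho_k^t<\infty$, and (2.2) gives $\inf\|\mathbf r_k\|=0$.

In case (b) we use the identity
$$I-\omega P_i=S_i\big(I-(2-\omega)P_i\big).$$
Let $i$ be the index at step $k$. Put $G_0=I$. Put $G_{k+1}=S_iG_k$ if $\omega_k>1$, and $G_{k+1}=G_k$ otherwise. The vectors $\mathbf y_k=G_k^{-1}\mathbf x_k$ satisfy
$$\mathbf y_{k+1}=\mathbf y_k-\omega_k'\langle\mathbf y_k,\mathbf w_k\rangle\mathbf w_k,\qquad\mathbf w_k=G_k^{-1}\mathbf v_i,\qquad\omega_k'=\min\{\omega_k,2-\omega_k\}\le\beta_k .$$
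Since $W(A)$ is finite, the vectors $\mathbf w_k$ lie in a finite set.

Apply Lemma 3.1 to the lines spanned by these vectors, with the scalar product $\langle\cdot,\cdot\rangle$, the function $\frac12\|\mathbf y\|_A^2$ and $\kappa=K=1$. Here $\sigma_k=|\langle\mathbf x_k,\mathbf v_i\rangle|=\rho_ka_{ii}^{-1/2}$. We obtain $\sum\beta_k\rho_k<\infty$, and (2.2) again gives $\inf\|\mathbf r_k\|=0$.

*Necessity.* Every point process satisfies (2.2) with

$$\mu_k=c_A\,|\langle\mathbf x_k,\mathbf v_i\rangle|/\|\mathbf x_k\|_A,\qquad c_A=(\min a_{ll}/\max a_{ll})^{1/2},\tag{7.1}$$

where $i$ is the index at step $k$. We use these parameters in the two constructions below. They cover all cases in which (a), (b) and (c) fail.

First let $t<1$, and let $\sigma=\langle\mathbf v_i,\mathbf v_l\rangle\ne0$ for some $i\ne l$. Start from the unit vector $\mathbf w=(\mathbf v_i-\sigma\mathbf v_l)/(1-\sigma^2)^{1/2}$. At a point $\xi\mathbf w$, relax $i$ with a factor $\varepsilon\in(0,1)$ and then $l$ with the factor $1$. Before the second step,
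$$|\langle\mathbf x,\mathbf v_l\rangle|=\xi\varepsilon|\sigma|(1-\sigma^2)^{1/2}.$$
After it we are at $\xi(1-\varepsilon(1-\sigma^2))\mathbf w$.

Repeat this with $\varepsilon=\varepsilon_j=1/(j\log^2j)$, $j\ge3$. Since $\sum\varepsilon_j<\infty$, the process does not converge. The second steps have $\beta_k=1$ and $\mu_k\ge c(A)\varepsilon_j$, so $\sum\beta_k\mu_k^t=\infty$.

Now let $t<2$ and let $W(A)$ be infinite. Its closure $\overline W$ in the orthogonal group of $\langle\cdot,\cdot\rangle$ is a compact Lie group of positive dimension. We show that $\overline W$ contains all rotations of some plane through one of the $\mathbf v_i$. A stronger result for irreducible groups is due to Eaton and Perlman [2].

Take $X\ne0$ in the Lie algebra of $\overline W$, and an index $i$ with $X\mathbf v_i\ne0$. As $X$ is skew, $\mathbf w=X\mathbf v_i/\|X\mathbf v_i\|_A$ is orthogonal to $\mathbf v_i$. The Lie algebra also contains $X-S_iXS_i$, which is the map
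$$\mathbf x\mapsto2\|X\mathbf v_i\|_A\big(\langle\mathbf x,\mathbf v_i\rangle\mathbf w-\langle\mathbf x,\mathbf w\rangle\mathbf v_i\big).$$
This map generates the rotations of the plane $\Pi$ spanned by $\mathbf v_i$ and $\mathbf w$.

Start from $\mathbf w$, and put $\varepsilon_j=1/(j^{1/2}\log j)\le1/2$ for $j\ge4$. At stage $j$, let $\mathbf x$ be the current point, and let $\xi_j>0$ be the norm of its projection onto $\Pi$. Choose a rotation $R\in\overline W$ of $\Pi$ that carries this projection to
$$\xi_j\big((1-\varepsilon_j^2)^{1/2}\mathbf w+\varepsilon_j\mathbf v_i\big).$$
The map $R$ is a limit of products of the $S_l$, and each $S_l$ is a limit of relaxation steps with $\omega<2$. Finitely many steps with $0<\omega<2$ therefore lead to a point $\mathbf x'$ with $\|\mathbf x'-R\mathbf x\|_A\le\varepsilon_j^2\xi_j$.

We end the stage by relaxing $i$ with the factor $1$. Then
$$\langle\mathbf x',\mathbf v_i\rangle\ge\tfrac12\varepsilon_j\xi_j,\qquad\xi_{j+1}=|\langle\mathbf x',\mathbf w\rangle|\ge(1-2\varepsilon_j^2)\xi_j .$$
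Since $\sum\varepsilon_j^2<\infty$, we have $\inf\xi_j>0$, and the process does not converge. As $\|\mathbf x'\|_A\le1$, formula (7.1) shows that the last step of stage $j$ has $\mu_k\ge\frac12c_A\varepsilon_j\xi_j$. It also has $\beta_k=1$. Hence $\sum\beta_k\mu_k^t=\infty$. ∎

Remark 7.1. The finite reflection groups were classified by Coxeter [1].

The three-point Laplacian $\operatorname{tridiag}(-1,2,-1)$ is the Gram matrix of the vectors $\mathbf e_i-\mathbf e_{i+1}$ in $\mathbf E^{n+1}$. Its group is the symmetric group on $n+1$ letters, so $\sum\beta_k\mu_k=\infty$ implies convergence.

For two neighbouring nodes of the five-point Laplacian we have $\langle\mathbf v_i,\mathbf v_l\rangle=-1/4$. The product $S_iS_l$ rotates their plane and has trace $-7/4$ on it. This number is not an algebraic integer, so the rotation has infinite order. For this matrix no exponent $t<2$ is sufficient.

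## Summary

Residually ordered relaxation is studied in a fixed finite dimension, for functions with a bounded and uniformly positive definite Hessian. For a constant selection parameter $\mu$ and a decrease parameter $\beta\le1/4$, the distance of the worst convergence factor from one is determined up to constants independent of $\beta$ and $\mu$. For nonincreasing parameter sequences, a necessary and sufficient condition for the convergence of all processes is given. For point relaxation of a fixed positive definite system with arbitrary parameters, the condition $\sum\beta_k\mu_k=\infty$ is shown to be sufficient exactly when the associated reflection group is finite.
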